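# The Gradient Complexity of the Pareto Set of Strongly Convex Composite Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how many gradient evaluations are needed to approximate the whole Pareto set of a composite multiobjective optimization problem with $m\ge2$ objectives $g_i+h_i$ on $\mathbb R^n$. The $g_i$ are strongly convex with Lipschitz derivatives up to order $p$, the $h_i$ are known convex functions, and only evaluations of the $g_i$ and their gradients are counted. For fixed $m$ and $p$, fixed bounds on the data, $n\ge m+p-1$ and small accuracy $\varepsilon$, the optimal worst-case number of evaluations has order
$$\min_{1\le q\le p}\ n^{(q-1)/2}\,\varepsilon^{-(m-1)/(2q)},$$
uniformly in $n$ and $\varepsilon$, for both deterministic and randomized algorithms. For Lipschitz Hessians this is $\min\{\varepsilon^{-(m-1)/2},\sqrt n\,\varepsilon^{-(m-1)/4}\}$. When the second term is the smaller one, it is attained by a quasi-Newton method that shares secant matrices between nearby Pareto points. The dependence on $n$ is caused by the nonsmooth terms: without them, $O(\varepsilon^{-(m-1)/(2p)})$ evaluations suffice in every dimension.

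## 1 Introduction

We study the composite multiobjective optimization problem (in short, CMOP)
$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad f_i=g_i+h_i, \tag{1}$$
where $m\ge2$, each $g_i:\mathbb R^n\to\mathbb R$ is smooth and strongly convex, and each $h_i:\mathbb R^n\to\mathbb R$ is convex and possibly nonsmooth. As usual for composite problems, the $h_i$ are known explicitly, while the $g_i$ are accessible only through their values and gradients.

Descent methods compute one Pareto point of such a problem. Examples are the steepest descent method [11], Newton's method [10] and the BFGS method [20] in the smooth case, and the proximal gradient [23], Newton-type [1] and preconditioned [3] methods in the composite case. Lower bounds for finding one point are given in [21]. Peng and Yao [19] proposed a BFGS method for (CMOP), and raised the questions of its rate and of its efficiency relative to gradient and Newton methods.

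A decision maker usually needs all the trade-offs, so we ask the efficiency question for the whole Pareto set. Bergou, Diouane and Kungurtsev [2] counted Newton path-following iterations on a prescribed grid of weights; see also [8] for variational inequalities. Most other results concern regularization paths, which correspond to $m=2$. There, $O(\varepsilon^{-1/2})$ grid points give accuracy $\varepsilon$ in function value [13, 15, 17], and the matching lower bounds concern piecewise constant paths. Faster rates were obtained by Liu and Grigas [14], who use $O(\varepsilon^{-1/4})$ Hessians under higher-order smoothness, and by Dong, Grigas and Gupta [7]. Both results require a smooth solution path, which (CMOP) need not have. To our knowledge, matching upper and lower bounds over all algorithms were not known for (CMOP).

We give such bounds. Suppose that the first $p$ derivatives of the $g_i$ are Lipschitz, with fixed constants after the normalization in Definition 2.1. For $n\ge m+p-1$ and small $\varepsilon$, the optimal worst-case number of evaluations is, up to factors independent of $n$ and $\varepsilon$,
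$$N_p(n,\varepsilon):=\min_{1\le q\le p}\ n^{(q-1)/2}\,\varepsilon^{-(m-1)/(2q)} \tag{2}$$
(Theorem 4.1). The output is a set in the decision space. Evaluations are exact, and arithmetic and subproblems involving the $h_i$ are not counted. Three consequences are worth stating.

(i) *Quasi-Newton models are optimal for Lipschitz Hessians.* For $p=2$, gradient continuation uses $O(\varepsilon^{-(m-1)/2})$ evaluations, and Newton models with difference Hessians use $O(n\varepsilon^{-(m-1)/4})$. Sharing each secant matrix among about $n$ nearby points reduces this to $O(\sqrt n\,\varepsilon^{-(m-1)/4})$ for $n\le\varepsilon^{-(m-1)/2}$. No algorithm has a better order.

(ii) *The condition number disappears at high accuracy.* Let $p=2$. Let $\mu$ be the modulus of strong convexity, $M$ the Lipschitz constant of the Hessians, and $\Delta$ a bound on $f_i-\min f_i$ over the Pareto set and the starting point. As $\varepsilon\to0$ with the other parameters fixed, the complexity is
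$$\sqrt n\,\big(M^2\Delta^2/(\mu^3\varepsilon)\big)^{(m-1)/4}$$
up to factors depending only on $m$, for every bound $L\ge3$ on the condition number (Theorem 4.2).

(iii) *Known nonsmooth terms have a cost.* For a single objective, adding a known convex term does not change the optimal dimension-free rates of gradient methods [18]. For the Pareto set, the best dimension-free bound is of order $\varepsilon^{-(m-1)/2}$ for every $p$, whereas $O(\varepsilon^{-(m-1)/(2p)})$ evaluations suffice when all $h_i=0$ (Proposition 4.1).

The reuse of Hessians goes back to Shamanskii [22]. Doikov, Chayti and Jaggi [6] showed that it saves a factor $\sqrt n$ in upper bounds for scalar minimization. We apply this idea to derivatives of all orders, on a hierarchy of nets of the Pareto set, and join the levels by Abel–Goncharov interpolation [5]. The lower bound uses bump functions and Gaussian priors, as is standard in information-based complexity [25]. Its new ingredient is a polyhedral term $h$ that makes the Pareto set branch into many orthogonal directions at each of $p-1$ scales. The Pareto set then records all the entries of a family of random tensors of order $p$.

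The paper is organized as follows. Section 2 defines the problem classes and the notion of approximation. Section 3 presents the method and its error bound. Section 4 constructs the hard problems and proves the main theorems. Section 5 concludes.

## 2 Preliminaries

Throughout, $d:=m-1$, $W$ is the unit simplex of $\mathbb R^m$, and $\mathbf 1=(1,\dots,1)^T$. Inequalities between vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear forms, and $D^j$ for the $j$-th derivative. If $f$ is $1$-strongly convex with minimizer $x^*$, then
$$\tfrac12\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac12\|s\|^2\qquad\text{for all } s\in\partial f(x). \tag{3}$$

For $w\in W$, let $f_w=\sum_iw_if_i$, let $x(w)$ be its minimizer, and put
$$\operatorname{gap}_w(x)=f_w(x)-f_w(x(w)).$$
It is well known that, for strongly convex objectives, the set of Pareto optimal points is the compact set $\mathcal P=\{x(w):w\in W\}$.

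**Definition 2.1** Let $p\ge1$ be an integer and $L\ge3$. The class $\mathcal C_p(n,L)$ consists of the problems (1) such that, for every $i$,

(C1) $g_i$ is $1$-strongly convex, and $D^jg_i$ is $L$-Lipschitz for $1\le j\le p$;

(C2) $f_i(x)-\min f_i\le1$ for all $x\in\mathcal P\cup\{0\}$.

For $p\ge2$ and $M>0$, the class $\mathcal C_p(n,L,M)$ is defined in the same way, with $M$ in place of $L$ for $j=p$.

**Remark 2.1** The two constants equal to $1$ are normalizations. Suppose that the $g_i$ are $\mu$-strongly convex and that $f_i-\min f_i\le\Delta$ on $\mathcal P\cup\{x^0\}$. We then pass to $\Delta^{-1}F(x^0+\sqrt{\Delta/\mu}\,x)$. This replaces $M^2/\varepsilon$ by $M^2\Delta^p/(\mu^{p+1}\varepsilon)$. No Lipschitz bound on the $h_i$ is required.

**Definition 2.2** A compact set $S\subset\mathbb R^n$ is an *$\varepsilon$-Pareto set* if

(S1) for every $y\in\mathbb R^n$ there is $x\in S$ with $F(x)\le F(y)+\varepsilon\mathbf 1$;

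(S2) there are no $x\in S$ and $y\in\mathbb R^n$ with $F(y)<F(x)-\varepsilon\mathbf 1$.

A continuous map $\hat x:W\to\mathbb R^n$ is an *$\varepsilon$-Pareto map* if $\operatorname{gap}_w(\hat x(w))\le\varepsilon$ for all $w\in W$.

**Lemma 2.1** Let the $f_i$ be $1$-strongly convex.

(i) The image of an $\varepsilon$-Pareto map is an $\varepsilon$-Pareto set.

(ii) An $\varepsilon$-Pareto set is within Hausdorff distance $\sqrt{2\varepsilon}$ of $\mathcal P$.

**Proof.** (i) Property (S2) is immediate. For (S1) we use the classical excess demand argument [12]. Fix $y$ and put $u(w)=F(\hat x(w))-F(y)$. By Brouwer's theorem, some $w\in W$ equals the projection of $w+u(w)$ onto $W$. Then $\langle u(w),w'-w\rangle\le0$ for all $w'\in W$. Hence $\max_iu_i(w)\le\langle w,u(w)\rangle\le\varepsilon$.

(ii) By (S1) with $y=x(w)$, for every $w$ there is $x\in S$ with $\operatorname{gap}_w(x)\le\varepsilon$. Conversely, let $x\in S$. By (S2), the point $F(x)-\varepsilon\mathbf 1$ lies outside the open convex set $F(\mathbb R^n)+\mathbb R^m_{++}$. Separation gives $w\in W$ with $\operatorname{gap}_w(x)\le\varepsilon$. In both cases, (3) gives $\|x-x(w)\|\le\sqrt{2\varepsilon}$. $\square$

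Our algorithms produce $\varepsilon$-Pareto maps, while our lower bounds use only the conclusion of (ii). The results therefore hold for each of these three notions of approximation.

**Definition 2.3** An *evaluation* at $x$ returns $g_i(x)$ and $\nabla g_i(x)$ for all $i$. An algorithm knows the class $\mathcal C$, the accuracy $\varepsilon$ and the functions $h_i$. It chooses evaluation points adaptively, by measurable and possibly randomized rules. The *complexity* $\mathcal N(\varepsilon,\mathcal C)$ is the least $N$ such that some algorithm, on every problem in $\mathcal C$, makes at most $N$ evaluations and outputs an $\varepsilon$-Pareto set with probability at least $1/2$.

We also need a standard fact about Gaussian vectors (cf. [25]).

**Lemma 2.2** Let $Z$ be a standard Gaussian vector in $\mathbb R^\nu$. If $\hat Z$ is computed from at most $\nu/2$ adaptively chosen linear functionals of $Z$ and from independent randomness, then
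$$\Pr\{\|\hat Z-Z\|^2\le10^{-6}\nu\}\le8^{-\nu}.$$

**Proof.** Fix the independent randomness. By the Gram–Schmidt process, we may assume that the functionals are orthonormal. By induction on their number, conditionally on the answers, the projection $Z'$ of $Z$ onto their orthogonal complement is standard Gaussian. This complement has dimension at least $\nu/2$, so $\mathbb E\,e^{-s\|Z'-u\|^2}\le(1+2s)^{-\nu/4}$ for every fixed $u$ and $s>0$. Markov's inequality with $s=10^6$ bounds the probability by $e^\nu(2\cdot10^6)^{-\nu/4}\le8^{-\nu}$. $\square$

## 3 Quasi-Newton methods for the Pareto set of (CMOP)

A finite set $X\subset\mathbb R^n$ is called an *$r$-net* if every point of $\mathcal P$ is within distance $r$ of $X$. We first compute nets by gradient continuation. The map $w\mapsto x(w)$ need not have a uniform Lipschitz constant on our classes, so we reparametrize it in the manner of Minty [16] and Dudley [9].

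**Lemma 3.1** Let the problem belong to $\mathcal C_1(n,L)$ and let $0<r\le1$. With at most $C(m,L)r^{-d}$ evaluations, one can compute a set $X$ with $|X|\le C(m)r^{-d}$ and
$$\min_{\xi\in X}\operatorname{gap}_w(\xi)\le r^2/2\qquad\text{for all } w\in W.$$
In particular, $X$ is an $r$-net.

**Proof.** For $a$ in the cube $[-3,3]^d\times\{0\}$, define
$$\mathcal L_a(x,w)=\langle w,F(x)-F(0)-a\rangle-\tfrac12\|w\|^2,\qquad \Phi_a(x)=\max_{w\in W}\mathcal L_a(x,w).$$
The function $\mathcal L_a$ is $1$-strongly convex in $x$ and $1$-strongly concave in $w$, and has a saddle point $(x_a,w_a)$. Since $x_a=x(w_a)$, (C2) and (3) give $\|x_a\|\le\sqrt2$. Adding the saddle point inequalities for $a$ and $a'$ yields
$$\|x_a-x_{a'}\|^2+\|w_a-w_{a'}\|^2\le\langle w_a-w_{a'},a'-a\rangle,$$
and hence
$$\|x_a-x_{a'}\|\le\tfrac12\|a-a'\|. \tag{4}$$

Given $w\in W$, choose $c\in\mathbb R$ so that $a(w):=F(x(w))-F(0)-w-c\mathbf 1$ has last coordinate zero. By (C2), $a(w)$ lies in the cube. For all $w'\in W$,
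$$\mathcal L_a(x(w),w')-\mathcal L_a(x(w),w)=\langle w'-w,a(w)-a\rangle-\tfrac12\|w'-w\|^2\le\tfrac12\|a(w)-a\|^2.$$
Therefore, for every $\xi$,
$$\operatorname{gap}_w(\xi)=\mathcal L_a(\xi,w)-\mathcal L_a(x(w),w)\le\Phi_a(\xi)-\Phi_a(x_a)+\tfrac12\|a(w)-a\|^2. \tag{5}$$

Let $\Phi_a(\cdot\,;y)$ be the convex function obtained from $\Phi_a$ by linearizing each $g_i$ at $y$. Then
$$\tfrac12\|x-y\|^2\le\Phi_a(x)-\Phi_a(x;y)\le\tfrac L2\|x-y\|^2.$$
Consequently, the proximal gradient step $y^+=\operatorname{argmin}_x\{\Phi_a(x;y)+\frac L2\|x-y\|^2\}$, which costs one evaluation, satisfies
$$\Phi_a(y^+)-\Phi_a(x_a)+\tfrac L2\|y^+-x_a\|^2\le\tfrac{L-1}2\|y-x_a\|^2. \tag{6}$$

Take a uniform grid in the cube with spacing at most $r/\sqrt d$ and at most $C(m)r^{-d}$ points. Order it so that consecutive points are neighbours. At each grid point $a$, take proximal gradient steps until (6) guarantees a point $\xi_a$ with $\Phi_a(\xi_a)-\Phi_a(x_a)\le r^2/4$. Then $\|\xi_a-x_a\|\le r$.

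At the first grid point we start from $0$ and need $O(L\log(L/r))$ steps. At each later one we start from the preceding output. By (4), this is within $2r$ of $x_a$, so $O(L\log L)$ steps suffice. Every $a(w)$ is within $r/2$ of the grid, so (5) shows that $X=\{\xi_a\}$ has the required property. $\square$

**Corollary 3.1** On $\mathcal C_1(n,L)$, an $\varepsilon$-Pareto map with $0<\varepsilon\le1$ can be computed with at most $C(m,L)\varepsilon^{-d/2}$ evaluations.

**Proof.** Take $r=\sqrt\varepsilon$ in Lemma 3.1 and evaluate $F$ on $X$. Let $\hat x(w)$ be the average of the points $\xi\in X$ with weights proportional to
$$\max\{0,\ \min_Xf_w+\varepsilon/2-f_w(\xi)\}.$$
These weights are continuous and not all zero. Every point with positive weight has gap at most $\varepsilon$, and $\operatorname{gap}_w$ is convex. $\square$

Higher derivatives will be approximated from gradient differences.

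**Lemma 3.2** Let $D^jg_i$ be Lipschitz with a known constant $L'$ for all $i$. At any point $\zeta$, the forms $D^jg_i(\zeta)$ can be approximated by symmetric forms, to any prescribed positive accuracy, with at most $(n+1)^{j-1}$ evaluations.

**Proof.** Form the forward difference quotients of $\nabla g_i$ of order $j-1$, with step $\tau$, along coordinate vectors $e_{l_1},\dots,e_{l_{j-1}}$. Together they use at most $(n+1)^{j-1}$ points. Each quotient is an average of the vectors $D^jg_i(\zeta')[e_{l_1},\dots,e_{l_{j-1}},\cdot\,]$ over points with $\|\zeta'-\zeta\|\le(j-1)\tau$. The resulting tensor thus has Frobenius error at most $n^{(j-1)/2}(j-1)L'\tau$. Symmetrization does not increase this error, and $\tau$ is arbitrary. $\square$

We can now state the method. It samples the more expensive derivatives on coarser nets.

**Algorithm 3.1**

Step 1. Choose an order $q\in\{2,\dots,p\}$, a Lipschitz constant $M>0$ of the $D^qg_i$, and radii $0<r_1\le\dots\le r_q\le1$ with
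$$6^qM\,r_2\cdots r_q\le\tfrac12. \tag{7}$$

Step 2. For $j=1,\dots,q$, compute an $r_j$-net $X_j$.

Step 3. For all $i$, $j$ and $\zeta\in X_j$, use Lemma 3.2 to compute a symmetric $j$-linear form $B_i^j(\zeta)$ with
$$\|B_i^j(\zeta)-D^jg_i(\zeta)\|\le Mr_j\cdots r_q.$$

Step 4. For each $\xi\in X_1$, let $\xi_j$ be a nearest point of $X_j$. Discard $\xi$ if $\|\xi_j-\xi\|>2r_j$ for some $j$. Otherwise, let $Q_{i,\xi}$ be the polynomial of degree at most $q$ with
$$Q_{i,\xi}(\xi)=0,\qquad D^jQ_{i,\xi}(\xi_j)=B_i^j(\xi_j),\quad j=1,\dots,q.$$

Step 5. For each retained $\xi$ and each $w\in W$, define
$$x_\xi(w)=\operatorname*{argmin}_{\|x-\xi\|\le3r_1}\ \sum_{i=1}^mw_i\big(Q_{i,\xi}(x)+h_i(x)\big),\qquad\varphi_\xi(w)=3r_1-\|x_\xi(w)-\xi\|. \tag{8}$$
Output the map $\hat x(w)=\sum_\xi\varphi_\xi(w)x_\xi(w)\big/\sum_\xi\varphi_\xi(w)$.

**Remark 3.1** (i) The polynomial in Step 4 exists and is unique, since the conditions for $j=q,q-1,\dots,1$ determine its homogeneous parts in $x-\xi$ one after another. Steps 4 and 5 use no evaluations.

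(ii) For $q=2$, subproblem (8) minimizes a weighted sum of the quasi-Newton models
$$\nabla g_i(\xi)^Ts+\tfrac12s^TB_is+h_i(\xi+s),\qquad B_i=B_i^2(\xi_2).$$
Up to constants, these are the models of [19]. The gradient is taken at $\xi$, but the matrix is borrowed from the coarser net.

(iii) These matrices may also be generated by the BFGS formula, at a cost of $mn+1$ evaluations per point $\zeta\in X_2$. For each $i$, start from $I$ and update with $n$ pairs $s^l$, $y^l=\nabla g_i(\zeta+s^l)-\nabla g_i(\zeta)$, where $\|s^l\|=\tau$ and $s^l\perp y^1,\dots,y^{l-1}$. Put $H=\nabla^2g_i(\zeta)$. If $y^l=Hs^l$ exactly, the steps are $H$-conjugate, all secant equations are preserved, and the last matrix is $H$. In general $\|y^l-Hs^l\|\le M\tau^2/2$. By compactness of $\{I\preceq H\preceq LI\}$ and of the unit sphere, the error then tends to zero with $\tau$, uniformly over the class.

**Theorem 3.1** Let the problem belong to one of the classes of Definition 2.1, and put $\delta=6^qMr_1\cdots r_q$. Then Algorithm 3.1 is well defined and outputs a $(\delta^2/2)$-Pareto map. Apart from Step 2, it uses at most $\sum_{j=1}^q(n+1)^{j-1}|X_j|$ evaluations.

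**Proof.** The count follows from Lemma 3.2. Fix $i$ and a retained $\xi$. Let $E=g_i-Q_{i,\xi}$, and let $U_j$ be the closed ball of radius $3r_j$ about $\xi$. We claim that
$$\|D^jE(x)\|\le6^{q-j+1}Mr_j\cdots r_q\qquad\text{for } x\in U_j,\ 1\le j\le q. \tag{9}$$

For $x\in U_j$, the segment from $\xi_j$ to $x$ lies in $U_j$ and has length at most $5r_j$. Since $D^qE$ is $M$-Lipschitz, Step 3 gives (9) for $j=q$. If (9) holds for $j+1$, then, because $U_j\subset U_{j+1}$,
$$\|D^jE(x)\|\le Mr_j\cdots r_q+5r_j\cdot6^{q-j}Mr_{j+1}\cdots r_q\le6^{q-j+1}Mr_j\cdots r_q.$$
This proves the claim.

By (7) and (9), on $U_1$ we have $\|\nabla^2E\|\le\frac12$ and $\|\nabla E\|\le\delta\le r_1/2$. Hence the objective in (8) is $\frac12$-strongly convex on $U_1$, and $x_\xi(w)$ is unique and continuous in $w$.

If $\varphi_\xi(w)>0$, then $x_\xi(w)$ is interior to $U_1$. Its optimality condition shows that $f_w$ has a subgradient of norm at most $\delta$ there. By (3), $\operatorname{gap}_w(x_\xi(w))\le\delta^2/2$.

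Finally, fix $w$ and choose $\xi\in X_1$ with $\|\xi-x(w)\|\le r_1$. This point is retained, since $\|\xi_j-\xi\|\le r_1+r_j\le2r_j$. The objective in (8) has a subgradient of norm at most $\delta$ at $x(w)$. By $\frac12$-strong convexity, $\|x_\xi(w)-x(w)\|\le2\delta\le r_1$, and so $\varphi_\xi(w)\ge r_1$. Thus $\hat x$ is well defined and continuous. The convexity of $\operatorname{gap}_w$ completes the proof. $\square$

## 4 Complexity analysis

In this section, we show that the methods of Section 3 cannot be improved in order. We begin with the construction of the hard problems.

Let $n\ge d+p$ and $b=\lfloor(n-d)/p\rfloor$. Then $b\ge1$ and
$$n+1\le(d+2p)b. \tag{10}$$
Write $x=(t,z,y)$, with $t\in\mathbb R^d$ and $y\in\mathbb R^b$. The vector $z$ consists of blocks $z^1,\dots,z^{p-1}\in\mathbb R^b$ and of any leftover coordinates.

Fix positive integers $k_1,\dots,k_p$ with $k_j^d\le b$ for $j<p$. Put
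$$R_j=k_j\cdots k_p,\qquad K=R_1^d,\qquad\rho_{p+1}=1,\qquad\rho_j=\frac{\rho_{j+1}}{8dk_j},\qquad\ell=\rho_p.$$
Let $\alpha=(\alpha_1,\dots,\alpha_p)$ range over the $K$ tuples with $\alpha_j\in\{0,\dots,k_j-1\}^d$. For each $j<p$, assign distinct coordinate vectors $e(\alpha_j)\in\mathbb R^b$ to the possible values of $\alpha_j$. Define
$$t_\alpha=\sum_{j=1}^p\rho_j\alpha_j,\qquad z_\alpha^j=\frac{\rho_j}4\,e(\alpha_j)\quad(j<p),\qquad x_\alpha=(t_\alpha,z_\alpha,0),$$
with the leftover coordinates equal to zero. For $\gamma\in\{0,\dots,k_p-1\}^d$, let $o_\gamma=(\ell\gamma,0,0)$. The nonsmooth term will be the polyhedral function
$$h(x)=\max_\alpha\big\{2\langle t_\alpha,t\rangle-2\langle z_\alpha,z\rangle-\|t_\alpha\|^2+\|z_\alpha\|^2\big\}. \tag{11}$$

**Lemma 4.1** The function $h$ is $0.3$-Lipschitz. For every $\alpha$, we have $\|t_\alpha\|_1\le1/7$, $\|x_\alpha-o_{\alpha_p}\|<\ell/4$ and $(2t_\alpha,-2z_\alpha,0)\in\partial h(x_\alpha)$.

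**Proof.** Since $\rho_i\le\rho_{i+1}/8$ and $k_i\rho_i=\rho_{i+1}/(8d)$, we have
$$\sum_{i\le j}\rho_i\le\frac87\rho_j,\qquad\sum_{i<j}k_i\rho_i\le\frac{\rho_j}{7d}\qquad(j\le p+1). \tag{12}$$
Hence $\|t_\alpha\|_1\le1/7$, $\|t_\alpha-\ell\alpha_p\|\le\ell/7$ and $\|z_\alpha\|\le\ell/28\le1/224$. These bounds give all the assertions except the last.

Let $\beta\ne\alpha$, and let $j$ be the largest index with $\alpha_j\ne\beta_j$. By (12),
$$\|z_\alpha-z_\beta\|\le\frac{\sqrt2}4\cdot\frac87\rho_j<\frac67\rho_j\le\|t_\alpha-t_\beta\|.$$
At $x_\alpha$, the piece of (11) indexed by $\alpha$ therefore exceeds the piece indexed by $\beta$ by $\|t_\alpha-t_\beta\|^2-\|z_\alpha-z_\beta\|^2>0$. This proves the last assertion. $\square$

Next we hide a random vector at each $x_\alpha$. Let $G_\alpha\in\mathbb R^b$ be independent centred Gaussian vectors with covariance $I/b$, and write $G=(G_\alpha)$. Put
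$$T_\gamma(x)=\sum_{\alpha:\,\alpha_p=\gamma}\langle G_\alpha,y\rangle\prod_{j<p}\langle e(\alpha_j),z^j\rangle.$$
This is a $p$-linear form in $(z^1,\dots,z^{p-1},y)$, and $\|T_\gamma\|$ denotes its norm as such.

We bound this norm by the usual net argument (cf. [24]). At fixed unit vectors, the form is a centred Gaussian variable of variance at most $1/b$. The unit sphere of $\mathbb R^b$ has a $1/(2p)$-dense subset of at most $(1+4p)^b$ points. The norm $\|T_\gamma\|$ is at most twice the maximum of $|T_\gamma|$ over $p$-tuples from this subset. Thus
$$\Pr\{\|T_\gamma\|>\Gamma\}\le2(1+4p)^{pb}e^{-b\Gamma^2/8}\le\tfrac12$$
for a constant $\Gamma=\Gamma(p)\ge1$.

Call $G$ *admissible* if $\|T_\gamma\|\le\Gamma$ for all $\gamma$. In that case $\|G_\alpha\|\le\Gamma$ for all $\alpha$. The forms $T_\gamma$ are independent, and there are at most $Kb$ of them, so
$$\Pr\{G\text{ is admissible}\}\ge2^{-Kb}. \tag{13}$$

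Fix a $C^\infty$ function $\chi_0$ of one variable such that $\chi(x)=\chi_0(\|x\|^2)$ equals $1$ for $\|x\|\le1/4$ and $0$ for $\|x\|\ge1/3$. By the chain and product rules, there is $\Lambda=\Lambda(p)$, independent of $n$, such that $\|D^j(\chi T_\gamma)\|\le\Lambda$ everywhere, for $1\le j\le p+1$ and admissible $G$.

Put $\eta=1/(2000\Gamma)$, and choose an amplitude $A>0$ with
$$A\ell^{p-1}\le\eta. \tag{14}$$
Define
$$\psi(x)=\frac A\Lambda\,\ell^{p+1}\sum_\gamma(\chi T_\gamma)\Big(\frac{x-o_\gamma}\ell\Big).$$
With $t^{(i)}$ the $i$-th coordinate of $t$, the hard problem is
$$g_i(x)=\|x\|^2-t^{(i)}+\psi(x)\quad(i\le d),\qquad g_m(x)=\|x\|^2+\psi(x),\qquad h_1=\dots=h_m=h. \tag{15}$$

**Lemma 4.2** Let $G$ be admissible. Then
$$\|D^j\psi\|\le A\ell^{p+1-j}\qquad(1\le j\le p+1), \tag{16}$$
and problem (15) satisfies $I\preceq\nabla^2g_i\preceq3I$ and (C2). Moreover,
$$\nabla\psi(x_\alpha)=(0,0,\lambda G_\alpha),\qquad\lambda:=\frac{4^{1-p}A}\Lambda\,\rho_1\cdots\rho_p. \tag{17}$$

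**Proof.** The summands of $\psi$ have disjoint supports, which gives (16). By (14), $\|\nabla\psi\|\le\eta$ and $\|\nabla^2\psi\|\le\eta$. The Hessian bounds follow.

The function $f_i-f_w$ is linear, with gradient of norm at most $\sqrt2$. So $f_i$ has a subgradient of norm at most $\sqrt2$ at $x(w)$. At $0$, it has one of norm at most $1+\eta+0.3<\sqrt2$. Now (3) gives (C2).

By Lemma 4.1, $\psi=(A\ell/\Lambda)T_{\alpha_p}$ near $x_\alpha$. Differentiating at $x_\alpha$, where $y=0$, gives (17). $\square$

The next lemma shows that any approximation of the Pareto set reveals all the hidden vectors. By a *measurement* we mean the value of one scalar linear functional of $(g_1,\dots,g_m)$.

**Lemma 4.3** There is $c_0=c_0(m,p)>0$ with the following property. Suppose that
$$\sqrt\varepsilon\le\frac{c_0A}{R_1\cdots R_p}. \tag{18}$$
Let an algorithm output an $\varepsilon$-Pareto set of (15) with probability at least $1/2$ for every admissible $G$. Then its worst-case number of measurements exceeds $Kb/2$. If it uses evaluations only, their worst-case number exceeds $K/(2d+4p)$.

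**Proof.** Put $\delta=\sqrt{2\varepsilon}$. Since $\rho_1\cdots\rho_p=(8d)^{-p(p+1)/2}/(R_1\cdots R_p)$, we can choose $c_0$ so that (18) implies $\delta\le\lambda/6000$.

Given the output $S$ and an index $\alpha$, select a point $(\hat t,\hat z,\hat y)\in S$ for which $(\hat t,\hat z)$ is nearest to $(t_\alpha,z_\alpha)$. Set
$$\hat G_\alpha=-2\hat y/\lambda.$$
This rule uses no further information about $G$. We claim that, if $G$ is admissible and $S$ is an $\varepsilon$-Pareto set, then
$$\|\hat G_\alpha-G_\alpha\|\le10^{-3}\qquad\text{for all }\alpha. \tag{19}$$

Fix $\alpha$, and put $v=\lambda G_\alpha$ and $x'=(t_\alpha,z_\alpha,-v/2)$. By Lemma 4.1, there is $w\in W$ with $(w_1,\dots,w_d)=4t_\alpha$. For this weight,
$$f_w(x)=\|x\|^2-4\langle t_\alpha,t\rangle+h(x)+\psi(x).$$
The function $h$ does not depend on $y$. So Lemma 4.1 and (17) show that $\partial f_w(x')$ contains
$$(0,0,-v)+\nabla\psi(x')=\nabla\psi(x')-\nabla\psi(x_\alpha).$$
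This vector has norm at most $\eta\|v\|/2$. By (3), $\|x(w)-x'\|\le\eta\|v\|/2$.

By Lemma 2.1(ii), $S$ contains a point within $\delta$ of $x(w)$. Hence the selected point satisfies
$$\|(\hat t,\hat z)-(t_\alpha,z_\alpha)\|\le\delta+\eta\|v\|/2.$$
By the same lemma, the selected point is within $\delta$ of some Pareto point $\tilde x=(\tilde t,\tilde z,\tilde y)$. Whatever the weight associated with $\tilde x$, optimality in $y$ gives $2\tilde y+\nabla_y\psi(\tilde x)=0$. Put $\omega=\|2\tilde y+v\|$, so that $\|\tilde y\|\le(\omega+\|v\|)/2$. Then
$$\omega=\|\nabla_y\psi(x_\alpha)-\nabla_y\psi(\tilde x)\|\le\eta\|\tilde x-x_\alpha\|\le\eta\Big(2\delta+\frac{\eta\|v\|}2+\frac{\omega+\|v\|}2\Big).$$
As $\eta\le1/10$, this implies $\omega\le\delta+\eta\|v\|$. Therefore
$$\|\hat G_\alpha-G_\alpha\|=\frac{\|2\hat y+v\|}\lambda\le\frac{3\delta}\lambda+\eta\Gamma\le10^{-3},$$
which is (19).

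Now let $\nu=Kb$, and suppose that the algorithm makes at most $\nu/2$ measurements. Extend it arbitrarily, within this budget, to inadmissible $G$. The vector $Z=\sqrt b\,G$ is standard Gaussian in $\mathbb R^\nu$. Since $\psi$ is linear in $G$, each measurement is a known constant plus a linear functional of $Z$.

By (13) and (19), the vector $\hat Z=\sqrt b\,\hat G$ satisfies $\|\hat Z-Z\|^2\le10^{-6}\nu$ with probability at least $2^{-\nu-1}>8^{-\nu}$. This contradicts Lemma 2.2.

Finally, an evaluation for (15) is determined by the $n+1$ measurements $g_m(x)$, $\nabla g_m(x)$. The last assertion follows from (10). $\square$

We now prove the main result. Recall that $N_p(n,\varepsilon)$ is defined in (2).

**Theorem 4.1** Let $m\ge2$, $p\ge1$ and $L\ge3$. There are positive constants $c(m,p)$, $C(m,p,L)$ and $\varepsilon_0(m,p)$ such that, for all $n\ge m+p-1$ and $0<\varepsilon\le\varepsilon_0$,
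$$c\,N_p(n,\varepsilon)\le\mathcal N\big(\varepsilon,\mathcal C_p(n,L)\big)\le C\,N_p(n,\varepsilon).$$
The upper bound is attained by a deterministic algorithm that outputs an $\varepsilon$-Pareto map. The lower bound already holds when the $g_i$ are $C^\infty$ and the $h_i$ all equal one known polyhedral function, which depends on $n$ and $\varepsilon$.

**Proof.** Write $N=N_p(n,\varepsilon)$, and let $\varepsilon_0\le1$.

(i) *Upper bound.* Let $q$ attain the minimum in (2). If $q=1$, apply Corollary 3.1. If $q\ge2$, comparison with the term $q-1$ gives $n^{(q-1)/2}\le\varepsilon^{-d/(2q)}$, that is, $n^{q-1}\le N$. Run Algorithm 3.1 with $M=L$, the nets of Lemma 3.1, and
$$r_j=\theta\,(n^{j-1}/N)^{1/d},\qquad\theta=(2\cdot6^pL)^{-1}.$$
All the radii are at most $\theta$, so (7) holds. Also $r_1\cdots r_q=\theta^q\sqrt\varepsilon$, so Theorem 3.1 gives an $\varepsilon$-Pareto map. The total number of evaluations is at most
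$$C(m,L)\sum_{j=1}^q(n+1)^{j-1}r_j^{-d}\le C(m,p,L)\,N.$$

(ii) *Lower bound.* Here all constants depend only on $m$ and $p$, and powers of two include $1$. Let $k$ be the largest power of two with $k^d\le b$. By (10), $n\le C_1k^d$.

Let $\vartheta\in(0,1)$ be a constant to be chosen. Since $N\ge\varepsilon^{-d/(2p)}$, we have $\vartheta N\ge1$ if $\varepsilon_0$ is small enough. Let $R$ be the largest power of two with $R^d\le\vartheta N$, and set
$$R_j=\max\{1,R/k^{j-1}\},\qquad k_j=R_j/R_{j+1}\quad(j<p),\qquad k_p=R_p.$$
The $k_j$ are positive integers, $k_j\le k$ for $j<p$, and $K=R^d\ge2^{-d}\vartheta N$.

Let $q$ be the largest index in $\{1,\dots,p\}$ with $k^{q-1}\le R$. From $R^d\le\vartheta n^{(q-1)/2}\varepsilon^{-d/(2q)}$ and $n\le C_1k^d$, we obtain
$$R_1\cdots R_p=\big(Rk^{-(q-1)/2}\big)^q\le C_2\,\vartheta^{1/d}\varepsilon^{-1/2}.$$
Take $A=\eta$, so that (14) holds. Choose $\vartheta$ with $C_2\vartheta^{1/d}\le c_0\eta$, so that (18) holds. By Lemma 4.2, every admissible problem (15) belongs to $\mathcal C_p(n,3)$. By Lemma 4.3, more than $2^{-d}\vartheta N/(2d+4p)$ evaluations are needed. $\square$

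At high accuracy, the dependence on the constants of the class can also be determined.

**Theorem 4.2** Let $m,p\ge2$. There are positive constants $c$ and $C$, depending only on $m$ and $p$, with the following property. For all $n\ge m+p-1$, $L\ge3$ and $M>0$, there is $\varepsilon_1(m,p,n,L,M)>0$ such that, for $0<\varepsilon\le\varepsilon_1$,
$$c\,n^{\frac{p-1}2}\Big(\frac{M^2}\varepsilon\Big)^{\frac{m-1}{2p}}\le\mathcal N\big(\varepsilon,\mathcal C_p(n,L,M)\big)\le C\,n^{\frac{p-1}2}\Big(\frac{M^2}\varepsilon\Big)^{\frac{m-1}{2p}}.$$

**Proof.** (i) *Upper bound.* We first compute nets more cheaply. For small $r$, Theorem 4.1 and Lemma 2.1 give a compact set $S$ within Hausdorff distance $r/4$ of $\mathcal P$. This costs $O(r^{-d/p})$ evaluations, with a constant depending on all the fixed parameters.

By Lemma 3.1, $\mathcal P$ is covered by $C(m)r^{-d}$ balls of radius $r/8$. So $S$ is covered by as many balls of radius $3r/8$. A maximal subset of $S$ with mutual distances greater than $3r/4$ therefore has at most $C(m)r^{-d}$ points, and it is an $r$-net.

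Run Algorithm 3.1 with these nets, with $q=p$, and with $r_j=r_1n^{(j-1)/d}$, where $r_1$ is determined by $6^pMr_1\cdots r_p=\sqrt\varepsilon$. Thus
$$r_1^{-d}=6^d\,n^{(p-1)/2}(M^2/\varepsilon)^{d/(2p)}.$$
The requirements of Step 1 hold for small $\varepsilon$. By Theorem 3.1, the output is an $\varepsilon$-Pareto map, and Step 3 costs at most $C(m,p)r_1^{-d}$ evaluations. Step 2 costs $O(r_1^{-d/p})$, which is at most $r_1^{-d}$ for small $\varepsilon$ because $p\ge2$.

(ii) *Lower bound.* With $k$ as in the preceding proof, take
$$A=M,\qquad k_1=\dots=k_{p-1}=k,\qquad k_p=\big\lfloor(c_0M/\sqrt\varepsilon)^{1/p}\,k^{-(p-1)/2}\big\rfloor.$$
Then $R_1\cdots R_p=k_p^p\,k^{p(p-1)/2}$, so (18) holds. For small $\varepsilon$ we have $k_p\ge1$ and $M\ell\le\eta$. Hence (14) holds, and Lemma 4.2 shows that the admissible problems belong to $\mathcal C_p(n,3,M)$. Finally,
$$K=(k^{p-1}k_p)^d\ge c(m,p)\,n^{(p-1)/2}(M^2/\varepsilon)^{d/(2p)},$$
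and Lemma 4.3 applies. $\square$

For comparison, we record what standard interpolation gives when there is no nonsmooth term. Related bounds for one parameter appear in [7, 14].

**Proposition 4.1** For problems in $\mathcal C_p(n,L)$ with all $h_i=0$, an $\varepsilon$-Pareto map with $0<\varepsilon\le1$ can be computed with at most $C(m,p,L)\,\varepsilon^{-(m-1)/(2p)}$ evaluations, for every $n$.

**Proof.** By Corollary 3.1, we may assume that $p\ge2$. All constants below depend only on $m$, $p$ and $L$. By (C1) and (C2), $\|\nabla f_i(x(w))\|\le\sqrt{2L}$. The implicit function theorem gives
$$Dx(w)[u]=-\nabla^2f_w(x(w))^{-1}\sum_iu_i\nabla f_i(x(w)).$$
Repeated differentiation shows that $D^{p-1}x(\cdot)$ is Lipschitz, with a constant independent of $n$.

Consider continuous piecewise polynomial interpolation of degree $p-1$ on the uniform triangulation of $W$ with mesh $2^{-l}$. It has $O(2^{ld})$ nodes and a bounded Lebesgue constant. Its error for $x(\cdot)$ is $O(2^{-pl})$, by the scalar estimate [4] applied to $\langle v,x(\cdot)\rangle$ for unit vectors $v$. So nodal values of accuracy $2^{-pl}$ give an interpolant $\hat x_l$ with uniform error at most $C2^{-pl}$.

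At a node $w$ of level $l+1$, a bounded number of gradient steps for $f_w$, started from $\hat x_l(w)$, reaches accuracy $2^{-p(l+1)}$. At level $0$ we start from the origin, using $\|x(w)\|\le\sqrt2$. Hence $\hat x_l$ costs $O(2^{ld})$ evaluations in total. Since $\operatorname{gap}_w(\hat x_l(w))\le\frac L2C^22^{-2pl}$, it suffices to take $2^l$ of order $\varepsilon^{-1/(2p)}$. $\square$

**Remark 4.1** (i) If $n\ge\varepsilon^{-d/2}$, then $N_p(n,\varepsilon)=\varepsilon^{-d/2}$ for every $p$. In this range, additional smoothness of the $g_i$ does not help for (CMOP), in contrast with Proposition 4.1.

(ii) For $p=2$, the choice $r_1=r_2$ and $X_1=X_2$ in Algorithm 3.1 gives Newton models with difference Hessians, at a cost of order $n\varepsilon^{-d/4}$. When $n=\varepsilon^{-d/4}$, this scheme and gradient continuation both cost order $n^2$. The optimal order is $n^{3/2}$.

(iii) Lemma 4.3 allows arbitrary linear measurements. The proof of Theorem 4.1 thus shows that at least $c(m,p)\,nN_p(n,\varepsilon)$ of them are needed. The theorem therefore remains true if Hessian–vector products are available at the price of one evaluation each, or full Hessians at the price of $n$ evaluations.

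## 5 Conclusion

First, we gave a multilevel method for the whole Pareto set of (CMOP), whose second-order case is a quasi-Newton method with shared secant matrices. Secondly, we proved a matching lower bound for all randomized algorithms. For strongly convex smooth parts with $p$ Lipschitz derivatives, known convex terms, $n\ge m+p-1$ and small $\varepsilon$, the gradient complexity is given by (2) up to constant factors. Thirdly, for $p\ge2$, we showed that the complexity at high accuracy is independent of the condition number up to factors depending on $m$ and $p$, and that its dependence on the dimension comes from the nonsmooth terms. These results count exact evaluations only. The arithmetic cost of the subproblems and the effect of inexact gradients remain to be studied.
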